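# The Self-shifting Newton Method Can Be as Slow as Gradient Descent on Sparse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The S5N algorithm is a semi-smooth Newton method that shifts the Hessian by a self-tuned multiple of the gradient norm. It was designed for sparse optimal transport, but its quadratic convergence theorem uses an assumption that makes the gradient differentiable near the solution. We determine its worst-case rate without that assumption. We consider the default shift exponent and step sizes in a fixed interval $[\tilde m,1]$, chosen for example by the original backtracking rule or by exact line search. On transport problems with $N$ points in total, the worst-case asymptotic convergence factor is $1-\Theta(N^{-3})$, the order guaranteed by gradient descent. For large $N$, the lower bound holds on an explicit, suitably scaled problem, from an open set of starting points. On this problem, one Newton step without a shift would reach a solution from every iterate. For strongly convex functions with Lipschitz gradient and condition number $\chi$, the worst-case factor is $1-\Theta(1/\chi)$, already for piecewise quadratic functions of three variables.

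## 1 Introduction

Quadratically regularized optimal transport (QROT; Blondel et al., 2018; Lorenz et al., 2021) produces sparse transport plans. Its dual objective is convex and piecewise quadratic, so semi-smooth Newton methods apply to it. Because the generalized Hessian $V_k$ is singular, these methods usually replace it by $V_k+\lambda_kI$.

The article *A Semi-smooth, Self-shifting, and Singular Newton Method for Sparse Optimal Transport*, cited below as [S5N], chooses the shift automatically. By default it sets $\lambda_k=\mu_k\|g_k\|$, where $g_k$ is the gradient, and adjusts $\mu_k$ by comparing the actual and predicted reductions of the objective. Its Theorem 4 states a local quadratic rate. One hypothesis, the third part of its Assumption 3, is

$$\|g(x')-g(x)-V(x'-x)\|=O(\|x'-x\|^2)\quad\text{for all }x,x'\text{ near a solution and all }V\in\partial g(x). \tag{1}$$

Condition (1) says in particular that $g$ is differentiable at $x$. The theorem therefore leaves open what happens at a solution where the gradient is non-smooth.

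One might expect fast convergence at least when all generalized Hessians are non-singular, as in the theory of Qi & Sun (1993). We show that this fails, and that the cause is the self-shifting mechanism. The multiplier $\mu_k$ can grow as fast as the gradient decays, so that the shift stays bounded away from zero.

Our contributions, all for the default shift exponent and the step size rules of Section 2.3, are the following.

1. For every large $N$, we construct a QROT problem with $N$ points on which the convergence factor of S5N is at least $1-O(N^{-3})$, from an open set of starting points. Near the solution, its generalized Hessians are singular only in the direction common to all QROT problems.
2. We prove a matching upper bound for every QROT problem and every starting point.
3. We prove matching bounds of the form $1-\Theta(1/\chi)$ for strongly convex functions with condition number $\chi$.

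The lower bounds hold for a whole class of ratio-test updates of $\mu_k$, so retuning the constants of S5N does not remove them.

## 2 The Rate of the S5N Method

### 2.1 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient $g$ and a non-empty solution set $\mathcal X$. We write $F=f-\min f$ and use Euclidean norms. Every matrix $V$ in Clarke's generalized Jacobian $\partial g(x)$ satisfies $0\preceq V\preceq LI$. If $f$ is strongly convex with modulus $L_0$, its condition number is $L/L_0$.

The *convergence factor* of a run is

$$R=\limsup_{k\to\infty}\ \operatorname{dist}(x^k,\mathcal X)^{1/k}.$$

A run stops only if $g(x^k)=0$, and then we set $R=0$.

### 2.2 The Algorithm

Fix $\mu_0\ge\kappa>0$, $\tilde m\in(0,1]$ and $\rho_0\in(0,\frac12)$. Let $g_k=g(x^k)$ and $m_k(p)=f(x^k)+g_k^Tp+\frac12p^TV_kp$. With the default values $\delta=1$ for the shift exponent and $\tilde M=1$ for the largest step, iteration $k$ of S5N is as follows.

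1. Choose $V_k\in\partial g(x^k)$. Set $\lambda_k=\mu_k\|g_k\|$ and $p^k=-(V_k+\lambda_kI)^{-1}g_k$.
2. Select $\eta^k\in[\tilde m,1]$ and compute
$$\rho_k=\frac{f(x^k)-f(x^k+\eta^kp^k)}{m_k(0)-m_k(\eta^kp^k)}.$$
3. If $\rho_k>0$, accept $x^{k+1}=x^k+\eta^kp^k$. Otherwise keep $x^{k+1}=x^k$.
4. Set $\mu_{k+1}=4\mu_k$ if $\rho_k<\rho_0$, set $\mu_{k+1}=\max\{\mu_k/2,\kappa\}$ if $\rho_k\ge1-\rho_0$, and set $\mu_{k+1}=\mu_k$ otherwise.

### 2.3 Shift and Step Size Selection

For the lower bounds, step 4 may be replaced by any rule of the following kind.

**Assumption 1.** *There are constants $\Gamma\ge1$ and $\rho_1\in(0,1)$ such that $\mu_k/\Gamma\le\mu_{k+1}\le\Gamma\mu_k$ for all $k$. Moreover, $\mu_{k+1}\le\mu_k$ if $\rho_k\ge\rho_1$, and $\mu_{k+1}\ge\mu_k$ if $\rho_k\le0$.*

Step 4 satisfies this with $\Gamma=4$ and $\rho_1=\rho_0$. We also require that a clearly good unit step is taken.

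**Assumption 2.** *If $\eta\mapsto f(x^k+\eta p^k)$ is strictly decreasing on $[0,1]$ and $f(x^k+p^k)\le m_k(p^k)$, then $\eta^k=1$.*

In all other iterations, $\eta^k\in[\tilde m,1]$ is arbitrary and may depend on full knowledge of $f$. Assumption 2 covers Algorithm 2 of [S5N] with any candidate list in $[\tilde m,1]$, since that algorithm takes the unit step whenever it decreases $f$. It also covers constant unit steps and exact line search on $[\tilde m,1]$.

### 2.4 Convergence Analysis

We first give an upper bound, which needs no condition on the choice of $\eta^k\in[\tilde m,1]$.

**Theorem 1.** *Let $\{x^k\}$ be an infinite run of steps 1–4, and suppose that $F(x^k)\le K\|g_k\|^2$ for all large $k$. Then*

$$\limsup_{k\to\infty}F(x^k)^{1/k}\le1-\frac{\rho_0^2\tilde m}{28KL}.$$

*In particular, if $f$ is strongly convex with condition number at most $\chi$, then $R\le1-\rho_0^2\tilde m/(28\chi)$.*

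This is the order of the classical bound for gradient descent, and it cannot be improved.

**Theorem 2.** *Given $\tilde m,\Gamma,\rho_1$, there are constants $c,\chi_0>0$ with the following property. For every $\chi\ge\chi_0$ and $\mu_0>0$, there is a strongly convex $C^1$ function on $\mathbb R^3$ with four quadratic pieces, minimizer $0$, and condition number at most $\chi$, together with a non-empty open set of starting points, from which every run of steps 1–3 under Assumptions 1 and 2 satisfies*

$$\|x^k\|\ge\tfrac12(1-c/\chi)^k\|x^0\|\qquad\text{for all }k.$$

The gradient of this function is piecewise linear, hence Lipschitz and strongly semi-smooth. Strong convexity gives bounded level sets and an error bound. Thus every hypothesis of Theorem 4 in [S5N] holds except (1).

## 3 The Sparse Optimal Transport Problem

Let $\nu\in\mathbb R^n$ and $\nu'\in\mathbb R^m$ be probability vectors, $C\in\mathbb R_+^{n\times m}$ a cost matrix, and $\gamma>0$. Put $N=n+m$. The dual QROT objective is

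$$f(\alpha,\beta)=\frac12\sum_{i,j}(\alpha_i+\beta_j-C_{ij})_+^2-\gamma\langle\nu,\alpha\rangle-\gamma\langle\nu',\beta\rangle. \tag{2}$$

It attains its minimum by quadratic programming duality. Every minimizer gives the optimal plan $\Pi^*_{ij}=\gamma^{-1}(\alpha_i+\beta_j-C_{ij})_+$. The gradient is $N$-Lipschitz, and $f$ is constant along $(\mathbf 1_n,-\mathbf 1_m)$.

**Theorem 3.** *On every problem (2), from every starting point, every run of steps 1–4 has*

$$R\le1-\frac{\rho_0^2\tilde m}{112N^3}.$$

**The hard problem.** Fix $\theta\in(0,\frac1{100}]$ and $t>0$. Let $M=\lfloor\theta N\rfloor$ and $\ell=N-3M-1$. We regard the rows and columns of $C$ as the vertices of a bipartite graph, consisting of

- two blocks $H_1,H_2$ of $M$ rows each;
- one block $Z$ of $M$ columns;
- a path $v_0,v_1,\dots,v_\ell$, where $v_j$ is a column for even $j$ and a row for odd $j$.

Let $T$ be the spanning tree formed by the path, all edges from $H_1\cup H_2$ to $v_0$, and all edges from $Z$ to $v_1$. Give each vertex the mass $\deg_T/(N-1)$. Set $\gamma=(N-1)t$ and

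$$C_{ij}=\begin{cases}0,&(i,j)\in T,\\ t,&(i,j)\in(H_1\cup H_2)\times Z,\\ 2t,&\text{otherwise.}\end{cases}$$

The parameter $t$ fixes the common unit of $C$ and $\gamma$ and does not affect the plan. Let $A$ be the graph Laplacian of $T$, and use the isometric coordinates $y=(\alpha-t\mathbf 1_n,-\beta)$.

**Proposition 1.** *The optimal plan is uniform on the edges of $T$, and the dual solutions are the constant vectors $y$. For $\|y\|<t/2$, the objective gap $F$ equals*

$$\Phi(y)=\frac12y^TAy+\frac12\sum_{i\in H_1\cup H_2}\ \sum_{j\in Z}(y_i-y_j)_+^2. \tag{3}$$

*In this ball, the kernel of every generalized Hessian $V$ consists of the constant vectors, and the unshifted Newton step $y-V^\dagger g$ is a solution.*

Our main result is that S5N stays in this ball and is nevertheless slow.

**Theorem 4.** *Given $\tilde m,\Gamma,\rho_1$, there are constants $\theta,c_0,c_1,N_0>0$ with the following property. Let $N\ge N_0$, $\mu_0>0$ and $t\ge N^3/\mu_0$. The problem above has a non-empty open set of starting points from which every run of steps 1–3 under Assumptions 1 and 2 stays in the ball $\|y\|<t/2$ and satisfies*

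$$\lambda_k\ge c_0N,\qquad \operatorname{dist}(x^k,\mathcal X)\ge\frac12\Big(1-\frac{c_1}{N^3}\Big)^k\operatorname{dist}(x^0,\mathcal X)\qquad\text{for all }k.$$

Together, Theorems 3 and 4 show that the worst-case factor of S5N under Assumption 2 is $1-\Theta(N^{-3})$.

Accelerated gradient descent has a better guarantee. After $j$ steps it satisfies $F(x^j)\le2L\operatorname{dist}(x^0,\mathcal X)^2/(j+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). Near $\mathcal X$, Lemma 1 below bounds this by $4N^3F(x^0)/(j+1)^2$. With restarts, it therefore halves the gap every $O(N^{3/2})$ iterations, whereas S5N can need order $N^3$ iterations per halving on average.

**The mechanism.** Informally, the path creates a slowly decaying mode that pulls $Z$ downward. The blocks $H_1$ and $H_2$ follow $Z$ only while their edges to $Z$ are active. Two kinds of steps then alternate.

1. Suppose that only the edges of $H_1$ are active. The step leaves $H_2$ behind and activates $M^2$ edges that the model ignored. This step is rejected unless the shift is of order $N$. Once it is accepted, the gradient norm jumps.
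2. The jump enlarges the next shift, which suppresses the slow downward motion. The pull of $H_2$ now lifts $Z$ above $H_1$. The edges of $H_1$ become inactive, and the first situation recurs with the blocks exchanged.

A very small shift would almost solve the problem. However, $\mu_k$ changes by bounded factors, and it never crosses the intermediate range in which steps are rejected.

## 4 Related Work

**Newton-type Methods** Qi & Sun (1993) prove fast local convergence when the generalized Jacobians are non-singular. Li et al. (2004) treat smooth singular problems with shifts proportional to the gradient norm. Hu et al. (2022) obtain superlinear rates under an error bound and smoothness on an active manifold, and Ding et al. (2026) handle degenerate polyhedral projection with a correction step. These methods do not tune the shift by the ratio test of [S5N], which is the work closest to ours.

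**Adaptive Shifts** Fan (2003) tunes a residual-proportional Levenberg–Marquardt parameter by a ratio test for smooth equations. There, and in Lemma 9 of [S5N], the local analysis rests on the boundedness of $\mu_k$, which fails in our examples. Doikov et al. (2022) use a gradient-based acceptance test that forces $\|g_{k+1}\|\le4\|g_k\|$, so our construction does not apply to their method. Alphonse et al. (2025; 2026) prove global rates for adaptive semi-smooth Newton methods, and superlinear rates under additional regularity. The counting of successful steps in our proof of Theorem 1 is standard in trust-region analysis.

**Slow Convergence** Newton-type methods can converge linearly at critical singular solutions (Fischer et al., 2023), and undamped semi-smooth Newton iterations can cycle away from a solution (Ben Gharbia & Gilbert, 2012). Our iterates approach a solution with an error bound, at which the unshifted method terminates in one step. We know of no published sharp bound for this situation. Attaching a dense graph to a long path is a familiar way to produce a cubic time scale (Brightwell & Winkler, 1990).

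**Computational OT** Lorenz et al. (2021) apply a semi-smooth Newton method with a fixed shift to QROT. González-Sanz et al. (2025; 2026) establish linear rates for first-order methods and a Polyak–Łojasiewicz inequality. Our Lemma 1 is a Hoffman (1952) bound, with the constant obtained by the usual shortest-path argument. Restarting under such a bound is standard; see Necoara et al. (2019).

## 5 Conclusion

Without condition (1), the worst-case rate of S5N has the order guaranteed by gradient descent. This holds both for sparse optimal transport and for strongly convex problems, under the default shift exponent and the step size rules above.

The lower bounds are worst-case asymptotic statements. The transport example uses exact ties in the costs and a polynomially large cost scale, and the threshold $N_0$ given by the proof is very large. We make no claim about typical data, exponents $\delta\ne1$, steps longer than one, or rules that shorten a good unit step.

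## A Proofs of Theorems

### A.1 Technical Lemmas

**Lemma 1.** *For problem (2), let $\pi=\gamma\Pi^*$, let $\pi_{\min}$ be its smallest positive entry, and put $K(x)=2N^2\max\{1,2F(x)/\pi_{\min}^2\}$. Then*

$$\operatorname{dist}(x,\mathcal X)^2\le K(x)F(x),\qquad F(x)\le K(x)\|g(x)\|^2.$$

*Proof.* Write $d_{ij}=\alpha_i+\beta_j-C_{ij}$. Since $\pi$ has marginals $\gamma\nu$ and $\gamma\nu'$,

$$F=\sum_{i,j}F_{ij},\qquad F_{ij}=\tfrac12(d_{ij})_+^2-\pi_{ij}d_{ij}+\tfrac12\pi_{ij}^2\ge0.$$

Hence $\mathcal X$ is defined by $d_{ij}=\pi_{ij}$ where $\pi_{ij}>0$, and $d_{ij}\le0$ elsewhere. Let $e_{ij}\ge0$ be the violation of this constraint at $x$. We have $F_{ij}=e_{ij}^2/2$ unless $\pi_{ij}>0>d_{ij}$, in which case $F_{ij}\ge\pi_{ij}e_{ij}/2$. It follows that $N^2\|e\|^2\le K(x)F(x)$.

In the variables $u=(\alpha,-\beta)$, the set $\mathcal X$ is a system of inequalities $u_a-u_b\le c_{ab}$. Give the arc $a\to b$ the length $c_{ab}-(u_a-u_b)$. The system is feasible, so no cycle has negative length. Let $\xi_a$ be the least length of a path starting at $a$, with the empty path allowed. Then $u+\xi$ is feasible. A shortest path can be taken simple, so $-\sqrt N\|e\|\le\xi_a\le0$. Thus $\operatorname{dist}(x,\mathcal X)\le N\|e\|$, which gives the first inequality.

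The second follows from the convexity bound $F(x)\le\|g(x)\|\operatorname{dist}(x,\mathcal X)$. $\square$

The remaining lemmas concern the function $\Phi$ in (3), defined on all of $\mathbb R^N$. We fix $\theta$ and take $N$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly under the stated hypotheses.

Let $W=H_1\cup H_2\cup Z$. Decompose $\mathbb R^N=\mathcal S\oplus\mathcal F\oplus\mathcal R$ orthogonally, where

- $\mathcal S$ consists of the vectors that are constant on $W$;
- $\mathcal F$ consists of the vectors that vanish on the path, are constant on each block, and have sum zero;
- $\mathcal R$ consists of the vectors that vanish on the path and have sum zero on each block.

Let $\bar A$ be the compression of $A$ to $\mathcal S$. It has eigenvalues $0=\omega_0<\omega_1\le\omega_2\le\cdots$ and orthonormal eigenvectors $\phi_j$, with $\phi_0$ constant. Define $b\in\mathcal S$ by $\langle b,y\rangle=y_{v_1}-y_{v_0}$, and put $b_j=\langle b,\phi_j\rangle$. Then $b_0=0$ and $\sum_jb_j^2=2$.

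We describe a vector $y$ by coordinates $(a_j,z_i,w)$. Here $a_j=\langle y,\phi_j\rangle$, the number $z_i$ is the mean of $y$ on $H_i$ minus its mean on $Z$, and $w$ is the $\mathcal R$-component. The $\mathcal F$-component has squared norm

$$\tfrac23M(z_1^2-z_1z_2+z_2^2)\le M\|z\|^2. \tag{4}$$

For $\sigma\in\{0,1\}^2$, let $V_\sigma=A+\sigma_1L_1+\sigma_2L_2$, where $L_i$ is the Laplacian of the complete bipartite graph $H_i\times Z$.

**Lemma 2.** *The vector $V_\sigma y$ has $a_j$-coordinate and $z_i$-coordinate*

$$\omega_ja_j+\tfrac M3(z_1+z_2)b_j\qquad\text{and}\qquad z_i+\sum_jb_ja_j+M(\sigma_iz_i+\sigma_1z_1+\sigma_2z_2).$$

*Its $\mathcal R$-component is obtained by multiplying $w$ on each block by a number in $[1,2M+1]$.*

*Proof.* A vector in $\mathcal F$ equals $-(z_1+z_2)/3$ on $Z$. Applying $A$ reproduces the vector on $W$ and creates the entries $M(z_1+z_2)/3$ at $v_1$ and $-M(z_1+z_2)/3$ at $v_0$. The range of $L_i$ is orthogonal to $\mathcal S$. On $\mathcal R$, each Laplacian acts as multiplication by the vertex degree. These facts give the first formula and the last assertion.

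For the second formula, the mean of $Ay$ on $H_i$ minus its mean on $Z$ is $z_i+y_{v_1}-y_{v_0}$. The means of $L_iy$ on $H_i$ and $Z$ are $Mz_i$ and $-Mz_i$. $\square$

**Lemma 3.** *For large $N$, the following hold.*

*(a) $\sum_{j\ge1}b_j^2/\omega_j\le3/(2M)$.*

*(b) $N^{-2}\le\omega_1\le11N^{-2}$ and $\omega_2\ge2\omega_1$.*

*(c) The number $\varepsilon=\sqrt M\,|b_1|/\omega_1$ satisfies $7\theta\le\varepsilon^2\le28\theta$.*

*Proof.* For $y\in\mathcal S$ with value $y_W$ on $W$,

$$y^TAy=2M(y_W-y_{v_0})^2+M(y_W-y_{v_1})^2+\sum_{j=0}^{\ell-1}(y_{v_j}-y_{v_{j+1}})^2.$$

(a) The Cauchy–Schwarz inequality gives $\langle b,y\rangle^2\le\frac3{2M}y^TAy$. Apply this to $y=\bar A^\dagger b$.

(b) On the hyperplane $y_{v_1}=0$, the form splits into two parts. The part in $(y_W,y_{v_0})$ has eigenvalues at least $1/3$. The part on $v_2,\dots,v_\ell$ has eigenvalues $4\sin^2\frac{(2i-1)\pi}{2(2\ell-1)}$ for $1\le i<\ell$. By interlacing,

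$$\omega_1\ge4\sin^2\frac{\pi}{2(2\ell-1)},\qquad\omega_2\ge4\sin^2\frac{3\pi}{2(2\ell-1)}.$$

Next, take the first two Laplacian eigenvectors of the path $v_1,\dots,v_\ell$, and extend them to $W\cup\{v_0\}$ by their values at $v_1$. On their span, this extension preserves the quadratic form and does not decrease the norm. The min–max principle gives $\omega_1\le4\sin^2\frac\pi{2\ell}$. Since $0.97N-1\le\ell\le N$, part (b) follows.

(c) Write $\omega_1=4\sin^2(\vartheta/2)$, so that $\pi/2<\ell\vartheta\le\pi$. Let $\psi$ be an eigenvector for $\omega_1$, and put $d_0=\psi_{v_0}-\psi_{v_1}$ and $d_W=\psi_W-\psi_{v_1}$. The eigenvalue equations at $v_0$ and $W$ are

$$2M(d_0-d_W)+d_0=\omega_1(\psi_{v_1}+d_0),\qquad 2(d_W-d_0)+d_W=3\omega_1(\psi_{v_1}+d_W).$$

Dividing the first by $2M$ and solving shows that both $d_0$ and $d_W$ equal $(3+o(1))\omega_1\psi_{v_1}$. In particular, $\psi$ cannot vanish on all of $v_1,\dots,v_\ell$. The equations at $v_\ell,\dots,v_2$ then allow the normalization

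$$\psi_{v_j}=-\cos\big((\ell-j+\tfrac12)\vartheta\big),\qquad1\le j\le\ell.$$

These entries sum to $-\sin(\ell\vartheta)/(2\sin(\vartheta/2))$. The other $3M+1$ entries have absolute value at most $1+o(1)$, and all entries together sum to zero. Hence $\sin(\ell\vartheta)\le4M\vartheta\le0.14$, which implies $0.9\le\psi_{v_1}\le1$. Moreover,

$$(1+o(1))N\ge\|\psi\|^2\ge\frac\ell2+\frac{\sin(2\ell\vartheta)}{4\sin\vartheta}\ge\frac N3.$$

Since $|b_1|=d_0/\|\psi\|$, we get $\varepsilon^2=(9+o(1))\psi_{v_1}^2M/\|\psi\|^2\in[7\theta,28\theta]$. $\square$

Choose the sign of $\phi_1$ so that $b_1<0$. For a point $y$ with $a_1>0$, define

$$U=|b_1|a_1,\qquad G=\omega_1a_1,\qquad\zeta_i=Mz_i/U,\qquad h=\|\nabla\Phi(y)\|/G.$$

Thus $MU^2=\varepsilon^2G^2$. Put $\bar b_j=|b_j|+N^{-4}$, and consider the open convex cone

$$\mathcal K=\Big\{y:\ a_1>0,\quad|a_j|<N^{1/4}U\bar b_j/\omega_j\ \text{ for }j\ge2,\quad\|w\|_\infty<U/N^2\Big\}.$$

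By Lemma 3, $\sum_{j\ge1}\bar b_j^2/\omega_j\le4/M$ and $\sum_j\bar b_j^2\le5$ for large $N$. Consequently, on $\mathcal K$,

$$\sum_{j\ge2}|b_ja_j|=o(U),\qquad\Big\|\sum_{j\ge2}\omega_ja_j\phi_j\Big\|=o(G). \tag{5}$$

The next lemma reduces a shifted Newton step in $\mathcal K$ to two scalar equations.

**Lemma 4.** *Let $y\in\mathcal K$ satisfy $\theta^2\le|\zeta_i|\le\theta^{-2}$ for $i=1,2$. Put $\sigma_i=\mathbf 1\{\zeta_i>0\}$ and $r_i=\sigma_i\zeta_i+\sigma_1\zeta_1+\sigma_2\zeta_2-1$. For large $N$, the function $\Phi$ is quadratic near $y$ with Hessian $V_\sigma$, and*

$$h^2=1+\tfrac23\varepsilon^2(r_1^2-r_1r_2+r_2^2)+o(1). \tag{6}$$

*Now let $\lambda=Ms$ with $\theta^2\le s\le1$, let $p$ be the Newton direction with shift $\lambda$, and put $\hat y=y+p$ and $\hat\zeta_i=M\hat z_i/U$. Then the segment $[y,\hat y]$ lies in $\mathcal K$, and*

$$(s+\sigma_i)\hat\zeta_i+\sigma_1\hat\zeta_1+\sigma_2\hat\zeta_2=s\zeta_i+1+o(1), \tag{7}$$

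$$\hat a_1=\big(1-(1+o(1))\,\omega_1/\lambda\big)a_1. \tag{8}$$

*For $\eta\in(0,1]$, the predicted reduction for the step $\eta p$ is*

$$\eta U^2\Big[\frac1{\varepsilon^2s}+E\Big],\qquad|E|\le\|r\|\,\|\hat\zeta-\zeta\|+o(1). \tag{9}$$

*Proof.* The difference of $y$ across each edge of $H_i\times Z$ is within $2U/N^2$ of $z_i$, so it has the sign of $\zeta_i$. Hence the Hessian is $V_\sigma$ and the gradient is $g=V_\sigma y$.

By Lemma 2 and (5), the $\mathcal S$-component of $g$ is $G\phi_1+o(G)$, and its $z_i$-coordinates are $U(r_i+o(1))$. Its $\mathcal R$-component has norm at most $(2M+1)\sqrt{3M}\,U/N^2=o(G)$. Equation (4) now gives (6).

The new point solves $(V_\sigma+\lambda I)\hat y=\lambda y$. With $q=M(\hat z_1+\hat z_2)/3$, Lemma 2 turns this into

$$(\lambda+\omega_j)\hat a_j=\lambda a_j-qb_j, \tag{10}$$

$$(\lambda+1)\hat z_i+M(\sigma_i\hat z_i+\sigma_1\hat z_1+\sigma_2\hat z_2)=\lambda z_i-\sum_jb_j\hat a_j. \tag{11}$$

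From (5), (10) and $\sum_jb_j^2/\lambda=o(1)$, we obtain $-\sum_jb_j\hat a_j=(1+o(1))U+o(1)q$. Dividing (11) by $U$ gives (7) with an error $o(1)(1+\|\hat\zeta\|)$. The $2\times2$ matrix on the left of (7) has bounded entries and determinant at least $s^2\ge\theta^4$. Thus $\hat\zeta$ and $q/U$ are bounded in terms of $\theta$, and (7) follows.

Next, $|qb_1|=(|q|/U)\,\varepsilon^2\omega_1^2a_1/M=o(\omega_1a_1)$. So (10) with $j=1$ gives (8). For $j\ge2$, it gives

$$|\hat a_j|\le\frac{N^{1/4}U\bar b_j}{\omega_j}\Big(1-(1-o(1))\frac{\omega_j}{\lambda+\omega_j}\Big).$$

Since $\omega_j\ge2\omega_1$, the last factor is smaller than $\hat a_1/a_1$. Likewise, $\|\hat w\|_\infty\le\frac\lambda{\lambda+1}\|w\|_\infty$ and $\frac\lambda{\lambda+1}<\hat a_1/a_1$. Hence $\hat y\in\mathcal K$, and the segment lies in $\mathcal K$ by convexity.

Finally, the predicted reduction lies between $\eta\lambda\|p\|^2$ and $-\eta g^Tp$. By (8), $\lambda\|p\|^2\ge(1+o(1))G^2/\lambda$. The decomposition of $g$, the bound $\|p\|\le\|g\|/\lambda$, and (4) give

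$$-g^Tp\le(1+o(1))G^2/\lambda+U^2(\|r\|+o(1))\|\hat\zeta-\zeta\|.$$

Since $G^2/\lambda=U^2/(\varepsilon^2s)$, this proves (9). $\square$

We now include the update of the shift. Normalize the multiplier by

$$\tau=\frac{\mu G}{M\varepsilon^2},\qquad\text{so that}\qquad s=\frac{\mu\|g\|}M=\tau h\varepsilon^2.$$

Define the constants

$$\tau_+=\frac\Gamma{1-\rho_1},\qquad B=25\tau_+,\qquad\tau_-=\frac{\tilde m}{40B\Gamma^2}.$$

Call a pair $(y,\mu)$ *locked* if $y\in\mathcal K$, $\tau_-\le\tau\le\tau_+$, and $\zeta_1,\zeta_2$ have opposite signs with $1\le|\zeta_i|\le B/\varepsilon$.

**Lemma 5.** *Let $\theta$ be sufficiently small and then $N$ sufficiently large, in terms of $\tilde m,\Gamma,\rho_1$. Run steps 1–3 on $\Phi$ under Assumptions 1 and 2, starting from a locked pair. Then one of the following occurs.*

- *The step is rejected, and the next pair is locked.*
- *Two consecutive steps are accepted, and the pair after them is locked.*

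*In each of these iterations, Lemma 4 applies and $s\ge\tau_-\varepsilon^2/2$.*

*Proof.* The constants in $O(\cdot)$ depend only on $\tilde m,\Gamma,\rho_1$. We make $\varepsilon$ small by choosing $\theta$, and then choose $N$ so large that every $o(1)$ term is at most $\varepsilon$ in absolute value. By symmetry, assume that $\zeta_1>0>\zeta_2$.

*The first step.* Here $\sigma=(1,0)$, and (6) gives $h^2=1+2\varepsilon^2\zeta_1^2+O(\varepsilon)$. Therefore $\frac12\le h\le2B$. The number $s=\tau h\varepsilon^2$ is then of exact order $\theta$, so all of Lemma 4 applies. Since $s\zeta_i=O(\varepsilon)$, equation (7) yields

$$\hat\zeta_1=\tfrac12+O(\varepsilon),\qquad s\hat\zeta_2=\tfrac12+O(\varepsilon).$$

For the selected step size $\eta\in[\tilde m,1]$, put $Y=\eta/(2\tau h)$. Then

$$\frac{\tilde m}{4B\tau}\le Y\le\frac1\tau, \tag{12}$$

so $Y$ lies between two positive constants. At the trial point, $\zeta'=(1-\eta)\zeta+\eta\hat\zeta$ satisfies

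$$\tfrac13\le\zeta_1'=O(1/\varepsilon),\qquad\zeta_2'=\varepsilon^{-2}(Y+O(\varepsilon)). \tag{13}$$

Thus the edges of $H_1\times Z$ stay active, and all $M^2$ edges of $H_2\times Z$ become active. The objective exceeds the model by the contribution of the latter edges, which is $\frac12U^2\varepsilon^{-4}(Y^2+O(\varepsilon))$. Since $\|r\|\,\|\hat\zeta-\zeta\|=O(\varepsilon^{-3})$, the predicted reduction (9) is $U^2\varepsilon^{-4}(2Y+O(\varepsilon))$. Hence

$$\rho=1-Y/4+O(\varepsilon). \tag{14}$$

Let $\tau'$ be the next value of $\tau$. If $\tau\ge1/(1-\rho_1)$, then (12) and (14) give $\rho\ge\rho_1$, so $\mu$ does not increase. Otherwise $\mu$ increases by a factor of at most $\Gamma$. By (8), $G$ does not increase. In both cases, $\tau'\le\tau_+$.

If the step is rejected, then $y$ is unchanged and $\tau'\ge\tau$. The next pair is therefore locked.

Suppose that the step is accepted. Then $Y<5$ by (14), so (12) gives

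$$\tau>\frac{\tilde m}{20B}=2\Gamma^2\tau_-. \tag{15}$$

By (8), the step multiplies $U$ and $G$ by $1-o(1)$. Hence $\tau'\ge\tau_-$, and (13) describes the new iterate, with $\frac13$ replaced by $\frac14$.

*The second step.* Now $\sigma=(1,1)$ and $r=(\zeta_2',2\zeta_2')+O(1/\varepsilon)$. Equation (6) gives

$$h=\varepsilon^{-1}\big(\sqrt2\,Y+O(\varepsilon)\big),\qquad s=\varepsilon\big(\sqrt2\,\tau'Y+O(\varepsilon)\big).$$

So Lemma 4 applies again, and $s\ge\tau_-\varepsilon^2/2$. Equation (7) becomes

$$(2+s)\hat\zeta_1+\hat\zeta_2=O(1),\qquad\hat\zeta_1+(2+s)\hat\zeta_2=\sqrt2\,\tau'Y^2/\varepsilon+O(1).$$

Its solution is

$$(\hat\zeta_1,\hat\zeta_2)=\frac{\sqrt2\,\tau'Y^2}{3\varepsilon}(-1,2)+O(1). \tag{16}$$

We check that this unit step is taken. All edges in (3) are active at the current point, so $\Phi$ is bounded above by the model. For an edge $e\in(H_1\cup H_2)\times Z$, let $d_e>0$ and $\hat d_e$ be the differences across $e$ before and after the unit step. Since $V_\sigma\hat y=-\lambda p$,

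$$\nabla\Phi(\hat y)^Tp=-\lambda\|p\|^2-\sum_{e:\,\hat d_e<0}\hat d_e(\hat d_e-d_e)<0.$$

By convexity, $\Phi$ is strictly decreasing along the whole step. Assumption 2 gives $\eta=1$. Then $\rho\ge1$, so the step is accepted and $\mu$ does not increase.

The number $\tau'Y^2$ is bounded below by a positive constant, and $\frac{2\sqrt2}3\tau'Y^2<24\tau_+<B$. By (16), the new values of $\zeta_1,\zeta_2$ therefore have opposite signs and absolute values in $[1,B/\varepsilon]$. The new value of $\tau$ is at most $\tau_+$. It is also at least $(1-o(1))\tau/\Gamma^2\ge\tau_-$, by (15). The new pair is locked. $\square$

### A.2 Proof of Theorem 1

Since $-g_k^Tp^k=(p^k)^TV_kp^k+\lambda_k\|p^k\|^2$ and $\eta^k\le1$,

$$m_k(0)-m_k(\eta^kp^k)\ge\max\Big\{\eta^k\lambda_k\|p^k\|^2,\ \frac{\tilde m\|g_k\|^2}{2(L+\lambda_k)}\Big\}. \tag{17}$$

The objective exceeds the model by at most $\frac L2\|\eta^kp^k\|^2$, so $1-\rho_k\le L/(2\lambda_k)$. Also $\|p^k\|\le1/\mu_k$, which gives $\mu_k\|g_{k+1}\|\le\lambda_k+L$. If $\lambda_k\ge L/\rho_0$, then $\mu_{k+1}=\max\{\mu_k/2,\kappa\}$. In every case, $\mu_{k+1}\le4\mu_k$. Hence

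$$\lambda_{k+1}\le\max\big\{\tfrac34\lambda_k,\ 6L/\rho_0,\ \kappa\|g_{k+1}\|\big\}. \tag{18}$$

Because $\|g_k\|^2\le2LF(x^k)\le2LF(x^0)$, the shifts are bounded. The same inequality shows that $KL\ge\frac12$.

Suppose that $\lambda_k\le\bar\lambda$ and $F(x^k)\le K\|g_k\|^2$ for $k\ge k_0$. Put $\xi=\rho_0\tilde m/(2K(L+\bar\lambda))$, and consider the $j$ iterations starting at $k_0$.

- If at least half of them have $\rho_k\ge\rho_0$, then (17) gives $F(x^{k_0+j})\le(1-\xi)^{j/2}F(x^{k_0})$.
- Otherwise $\mu_{k_0+j}\ge2^{j/2}\mu_{k_0}$, so $F(x^{k_0+j})\le K\bar\lambda^2\mu_{k_0}^{-2}\,2^{-j}$.

Therefore $\limsup F(x^k)^{1/k}\le\max\{\frac12,\sqrt{1-\xi}\}$, and in particular $g_k\to0$. By (18), we may now increase $k_0$ and take $\bar\lambda=6L/\rho_0$. Then $\xi\ge\rho_0^2\tilde m/(14KL)$, which proves the first claim.

For a strongly convex function, take $K=1/(2L_0)$ and use $\operatorname{dist}(x,\mathcal X)^2\le2F(x)/L_0$. $\square$

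### A.3 Proof of Theorem 3

By Lemma 1 and the monotonicity of $F(x^k)$, Theorem 1 applies with $L=N$ and $K=K(x^0)$. Thus $F(x^k)\to0$, and $K(x^k)=2N^2$ for large $k$. Apply Theorem 1 again with $K=2N^2$, and use $\operatorname{dist}(x^k,\mathcal X)^2\le2N^2F(x^k)$. $\square$

### A.4 Proof of Proposition 1

We have $\alpha_i+\beta_j-C_{ij}=y_i-y_j+t-C_{ij}$. For $\|y\|<t/2$, this is positive on $T$, equal to $y_i-y_j$ on $(H_1\cup H_2)\times Z$, and negative elsewhere. Up to a constant, the linear terms of (2) equal $-t\sum_{(i,j)\in T}(y_i-y_j)$. They cancel the linear terms obtained by expanding the squares on $T$. So $f$ equals $\Phi$ plus a constant in the ball.

Since $T$ is connected, $\Phi\ge0$ vanishes exactly on the constant vectors. Convexity of $f$ and its invariance along the constant vectors identify $\mathcal X$ and give $F=\Phi$ in the ball. The plan equals $t/\gamma=1/(N-1)$ on $T$ and zero elsewhere.

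Every generalized Hessian of $\Phi$ at $y$ satisfies $V\succeq A$, $V\mathbf 1=0$ and $Vy=\nabla\Phi(y)$. Its kernel is therefore the set of constant vectors, and $y-V^\dagger Vy$ is constant. $\square$

### A.5 Proof of Theorem 4

Choose $\theta$ and $N_0$ as in Lemma 5. Consider the point with

$$a_1=\frac{M\varepsilon^2}{\mu_0\omega_1},\qquad\zeta=(2,-2),\qquad a_j=0\ \ (j\ne1),\qquad w=0.$$

It has $\tau=1$, so it is locked, and all the defining inequalities are strict. By (4) and Lemma 3, $\|y\|=(1+o(1))a_1$ and $a_1\le28\theta^2N^3/\mu_0<t/100$. Hence there is an open set of points $y^0$ for which $(y^0,\mu_0)$ is locked and $\|y^0\|<2a_1(y^0)<t/2$.

The unit step $\hat y=\lambda(V+\lambda I)^{-1}y$ does not increase the norm. All iterates and search segments therefore stay in the ball $\|y\|<t/2$, where the run on $f$ coincides with a run on $\Phi$.

By induction with Lemma 5, every iteration satisfies

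$$\lambda_k\ge M\tau_-\varepsilon^2/2\ge c_0N,\qquad c_0=3\tau_-\theta^2.$$

Equation (8) and Lemma 3(b) then give

$$a_1(y^{k+1})\ge\Big(1-\frac{2\omega_1}{\lambda_k}\Big)a_1(y^k)\ge\Big(1-\frac{c_1}{N^3}\Big)a_1(y^k),\qquad c_1=\frac{22}{c_0}.$$

Since $\phi_1$ is orthogonal to the constant vectors, $\operatorname{dist}(x^k,\mathcal X)\ge a_1(y^k)$. Finally, $\operatorname{dist}(x^0,\mathcal X)\le\|y^0\|<2a_1(y^0)$. $\square$

### A.6 Proof of Theorem 2

Let $N=\lfloor\chi^{1/3}\rfloor$, with $\chi$ so large that $N\ge N_0$ and $N^3\ge\chi/2$. Restrict $\Phi$ to the three-dimensional Euclidean space $\operatorname{span}\{\phi_1\}\oplus\mathcal F$. The restriction is $C^1$ and has four quadratic pieces, determined by the signs of $z_1$ and $z_2$. Its gradient is $N$-Lipschitz.

Every vector $y$ in this space has sum zero. Applying the Cauchy–Schwarz inequality along a path in $T$ gives

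$$\|y\|^2\le N(\max y-\min y)^2\le N^2y^TAy.$$

The restriction is therefore strongly convex with modulus $N^{-2}$. Its minimizer is $0$, and its condition number is at most $N^3\le\chi$.

Its Hessians are the compressions of the matrices $V_\sigma$. They act by the formulas of Lemma 2 with $w$ and all coordinates $a_j$, $j\ne1$, deleted. Those coordinates entered Lemma 4 only through error terms, so Lemmas 4 and 5 hold for the restriction with $\mathcal K=\{a_1>0\}$. The starting point in Section A.5 lies in this space, and the argument there gives, on a neighborhood of it,

$$\|y^k\|\ge\tfrac12(1-c_1/N^3)^k\|y^0\|.$$

Take $c=2c_1$, and enlarge $\chi_0$ so that $\chi_0>c$. $\square$
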